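# A sharp threshold for the power of a genetic algorithm on the planted clique problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Park's merged genetic algorithm is known to optimize monotonic functions. This paper determines its power on a problem with no such structure: finding a clique of size $k$ planted in the random graph $G(n,1/2)$. The algorithm is run on the usual penalty function for MAX-Clique, shifted by $n^4$ so that selection is weak. It starts from frequencies $1/n$ and draws at least $n^{20}$ samples per generation. In this setting there is a sharp threshold at
$$k^*=\frac{\sqrt{2n\ln n}}{\ln\ln n}.$$
If $(1+\epsilon)k^*\le k\le n^{1-\epsilon}$, then with high probability the algorithm finds the clique within $n^5$ generations and converges to it. If $\ln^2n\le k\le(1-\epsilon)k^*$, then with high probability it permanently loses at least 40% of the clique, even with an infinite sample.

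## 1 Introduction

Park [16] introduced the merged genetic algorithm (m-GA) in order to prove theorems about the computational power of genetic search. He showed that its ideal form converges exponentially fast on monotonic functions. He named MAX-Clique as a problem of real interest, and asked for a sampling theory and for tighter lower and upper bounds on the power of the algorithm. Experiments by Park and Carter [17] later suggested that cross-over adds little to Metropolis-type search on difficult problems.

We prove matching lower and upper bounds for the sample-bounded m-GA on planted cliques. The fitness of a vertex set is $n^4$, plus its size, minus twice its number of missing edges. Initial frequencies are $1/n$, and the sample size is at least $n^{20}$. Theorem 1 shows that the algorithm finds a planted clique of size $(1+\epsilon)k^*\le k\le n^{1-\epsilon}$ in polynomially many generations. Theorem 2 shows that for $\ln^2n\le k\le(1-\epsilon)k^*$ it does not converge to the clique, however long it runs.

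The result compares with earlier work as follows.

1. *The Metropolis process.* Jerrum [10] proved that this process on cliques needs superpolynomial time from some start when $k=n^\beta$ with $\beta<1/2$. Chen, Mossel and Zadik [4] extended this to every $\beta<1$, and to the empty start over a wide range of temperatures. The m-GA also starts from nearly empty sets, yet it succeeds for all $1/2<\beta<1$.

2. *Counting degrees.* The vertices of highest degree form the clique when $k\ge C\sqrt{n\ln n}$ [11]. The threshold $k^*$ is smaller by an unbounded factor.

3. *The best polynomial-time methods.* Spectral methods reach $C\sqrt n$ [1], and message passing reaches $(1+\epsilon)\sqrt{n/e}$ [5]. Gheissari, Jagannath and Xu [8] showed that gradient descent on a penalty function reaches $C\sqrt n$ from the full vertex set, but fails from the empty set. By Theorem 2, the m-GA in our setting falls short of $C\sqrt n$ for every constant $C$.

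4. *Evolutionary methods.* Storch [19] analyzed simple randomized search heuristics on sparse semi-random graphs. Replicator equations, close relatives of the m-GA, are an established heuristic for MAX-Clique [3]. We know of no earlier threshold for a genetic algorithm on the dense planted clique problem.

The main step reduces the $n$ coupled equations of motion to one scalar equation per vertex. The idea of removing a vertex and computing the reaction of the others is the cavity method [13], applied to random replicator equations in [15]. Rigorous leave-one-out arguments for gradient dynamics appear in [12]. Here the outcome is decided by a few exceptional vertices whose weights diverge. The reduction must therefore hold at every vertex, and remain valid during the divergence.

Section 2 describes the random graph and explains the threshold informally. Section 3 defines the algorithm and relates its sampled behavior to its ideal behavior. Section 4 proves the two theorems, and Section 5 lists open problems.

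## 2 Background

Let $V$ be a set of $n$ vertices and $K\subset V$ a set of size $k$. All pairs inside $K$ are edges. Every other pair is an edge independently with probability $1/2$. Write $u\not\sim v$ if $u,v$ are distinct and not adjacent. Let $B_{uv}=-1$ if $u\not\sim v$, and $B_{uv}=1$ otherwise. Put
$$X=(B-\mathbf 1_K\mathbf 1_K^{\top})/\sqrt n,\qquad z=X\mathbf 1,\qquad \kappa=k/\sqrt n,\qquad \ell=\ln n .$$
Thus $z_v$ is the normalized random part of the degree of $v$.

The following heuristic is not used in the proofs. On a suitable clock, the relative frequencies of the vertices obey $\dot w_v=w_v(Bw)_v/\sqrt n$. The clique reinforces itself, and its common weight $1/(1-\kappa t)$ diverges at time $1/\kappa$. A single vertex also reinforces itself, because it promotes its neighbors and they promote it. Its log-weight obeys $\ddot g=e^g$ with $\dot g(0)=z_v$, and diverges near time $2\ln z_v/z_v$. For the largest value $z_v\approx\sqrt{2\ell}$, this time is about $\sqrt n/k^*$. The earlier divergence decides the run.

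Fix $\epsilon>0$. Decreasing $\epsilon$ strengthens the theorems, so assume $\epsilon\le10^{-3}$. We treat two cases together.

- **Case A:** $(1+\epsilon)k^*\le k\le n^{1-\epsilon}$. Put $\tau=(1-\epsilon/2)\sqrt n/k^*$, so that $\kappa\tau\ge1+\epsilon/3$.
- **Case B:** $\ell^2\le k\le(1-\epsilon)k^*$. Put $\tau=(1+\epsilon/2)\sqrt n/k^*$, so that $\kappa\tau\le1-\epsilon/2$.

In both cases let
$$W=\ell^{1-\epsilon/4},\qquad H=\{u:\tau z_u>\ln W-1\}.$$
Note that $\tau=\Theta(\ln\ell/\sqrt\ell)$ and $W\tau^2=o(1)$.

The positive constants $c,C$ may depend on $\epsilon$ and change between lines. We write $a\lesssim b$ for $a\le\ell^{O(1)}b$, and "w.h.p." for probability $1-o(1)$. The Euclidean and operator norms are $|\cdot|$ and $\|\cdot\|$.

We use two concentration bounds. Let $x$ have at most $n$ independent entries, each identically zero or uniform on $\pm n^{-1/2}$. Hoeffding's inequality [9] gives $\Pr\{|x\cdot a|>\lambda|a|/\sqrt n\}\le2e^{-\lambda^2/2}$ for a fixed vector $a$. For a fixed matrix $A$, the Hanson–Wright inequality [18] puts $x^\top Ax$ within $\ell\|A\|/\sqrt n$ of its mean, except with probability $n^{-\omega(1)}$.

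**Lemma 1** *The following hold w.h.p.*

- *(G1) $\|X\|\le3$, and every principal submatrix with at most $n/\ell^{10}$ rows has norm at most $\ell^{-3}$.*
- *(G2) Both $\max_u|z_u|$ and $\max_{u\notin K}z_u$ equal $(1+o(1))\sqrt{2\ell}$.*
- *(G3) At most $n/\ell^{11}$ vertices have $\tau|z_u|>1/4$, and $\sum_{u\in K}e^{\tau|z_u|}=(1+o(1))k$.*
- *(G4) In case A, $H$ is empty. In case B, $|H|\le n^{3\epsilon}$, $H\cap K=\emptyset$, and $z_u\ge(1-0.8\epsilon)\sqrt{2\ell}$ on $H$.*
- *(G5) Every vertex outside $K$ has at least $0.4k$ non-neighbors in $K$.*

**Proof** A symmetric random sign matrix of order $j$ has norm $(2+o(1))\sqrt j$ w.h.p. [7]. Subtracting the block on $K$, with $k=o(n)$, gives $\|X\|\le3$. For a fixed unit vector $a$, we have $|a^\top Xa|>\ell^{-3}/2$ with probability at most $2e^{-cn/\ell^6}$. A union bound over supports and $1/4$-nets has $e^{O(n/\ell^9)}$ terms. This proves (G1).

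The upper bound in (G2) follows from Hoeffding's inequality. For the lower bound, the maximum degree of $G(j,1/2)$ is $j/2+(1+o(1))\sqrt{j\ln j/2}$ w.h.p. [2]. Apply this to $V\setminus K$; the edges to $K$ change each $z_u$ by $o(1)$.

We have $\Pr\{\tau|z_u|>1/4\}\le2e^{-c/\tau^2}$ and $E[e^{\tau|z_u|}-1]=O(\tau)$, so Markov's inequality gives (G3). In case A, (G4) follows from (G2). In case B the bound on $z_u$ follows from the definition of $H$. It implies $\Pr\{u\in H\}\le n^{-1+2\epsilon}$, which gives the other two assertions. Finally, (G5) follows from Hoeffding's inequality since $k\ge\ell^2$. □

## 3 The merged genetic algorithm

Identify $x\in\{0,1\}^V$ with a set of vertices, and define
$$f(x)=n^4+\sum_vx_v-2\sum_{\{u,v\}:\,u\not\sim v}x_ux_v .$$
Deleting an endpoint of a missing edge increases $f$, so its maximizers are the maximum cliques. The state of the m-GA is a vector $p\in[0,1]^V$, viewed as a product measure. On a binary alphabet, and without its stopping test, the algorithm of [16] reads as follows.

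---

m-GA:

&emsp;$p_v:=1/n$, $\forall v$.

&emsp;**repeat**

&emsp;&emsp;draw $x^1,\dots,x^N$ independently from $p$.

&emsp;&emsp;$p_v:=\sum_if(x^i)x^i_v\big/\sum_if(x^i)$, $\forall v$.

---

Throughout, $N\ge n^{20}$. We allow $N=\infty$, meaning the ideal algorithm, which is also the univariate marginal distribution algorithm with proportional selection [14]. With $F=E_pf$, its equation of motion is
$$p_v'=p_v+\frac{p_v(1-p_v)a_v}{F},\qquad a_v=1-2\sum_{u\not\sim v}p_u=1-\sum_up_u+(Bp)_v. \tag{1}$$

Give each generation the duration $1/F$, and interpolate $p$ linearly. Call the resulting time $T$. The interval $T\le n/2$ contains fewer than $n^5$ generations. Let $h_v=\ln(p_v/(1-p_v))$.

**Proposition 1** *For every graph, w.h.p., all $v$ and $T\le n/2$ satisfy*
$$\frac{dp_v}{dT}=p_v(1-p_v)\big(a_v+O(n^{-2})\big)+O(n^{-5}). \tag{2}$$
*In particular, $dh_v/dT=a_v+O(n^{-2})$ while $n^{-3}\le p_v\le1-n^{-3}$.*

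**Proof** We have $f/n^4\in[1/2,2]$. By Hoeffding's inequality, w.h.p. each of the first $n^5$ updates differs from (1) by $O(\ell n^{-10})$ in every coordinate. This is $O(n^{-5})$ per unit time. Since $|a_v|\le2n$, one ideal step changes $p_v(1-p_v)$ by a factor $1+O(n^{-3})$ and changes $a_v$ by $O(n^{-2})$. □

The next proposition shows that a nearly fixed clique stays fixed.

**Proposition 2** *Let $J$ be a clique, $J'$ the set of vertices with a non-neighbor in $J$, and*
$$Z=\sum_{v\in J}(1-p_v)+\sum_{u\in J'}p_u.$$
*If $Z=Z_0\le1/4$ in some generation, then $Z\to0$ with probability at least $1-4Z_0$.*

**Proof** While $Z\le1/4$, we have $a_v\ge1/2$ on $J$ and $a_u\le-1/2$ on $J'$. So (1) multiplies each term of $Z$ by at most $1-3/(8F)$. For finite $N$,
$$E[p'_u]\le N\,E[f(x^1)x^1_u]\;E\Big[1\Big/\sum_{i\ge2}f(x^i)\Big]\le(1+O(1/N))\,E_p[fx_u]/F,$$
and likewise for $1-p'_v$. Hence $E[Z']\le(1-n^{-4}/4)Z$. By the supermartingale maximal inequality, $Z$ ever exceeds $1/4$ with probability at most $4Z_0$. Otherwise the geometric decay in expectation forces $Z\to0$ almost surely. □

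## 4 Analysis of convergence

We work on the events of Lemma 1 and Proposition 1. First we remove the motion common to all vertices. Define
$$\theta=\ln\frac1{n-1}+\int\Big(1-\sum_up_u\Big)dT,\qquad \bar p=\frac{e^\theta}{1+e^\theta},\qquad D=\exp\int\sum_{u\in K}p_u\,dT .$$
Put $D_u=D$ on $K$ and $D_u=1$ elsewhere. Introduce the clock $dt=\sqrt n\,\bar p\,dT$, and let dots denote derivatives in $t$. Set
$$w=p/\bar p,\qquad Q=\int_0^tw,\qquad I=\int_0^tQ,\qquad g=XQ .$$
While $T\le n/2$ and $p_u$ has stayed in $[n^{-3},1/2]$, Proposition 1 gives
$$h_u=\theta+\ln D_u+g_u+O(1/n). \tag{3}$$
If also $\bar p\le1/2$, then
$$w_u=D_ue^{g_u+\eta_u},\quad \eta_u=O(p_u+\bar p+1/n),\qquad \dot D=\frac D{\sqrt n}\sum_{u\in K}w_u. \tag{4}$$

Let $D_{\max}=n\ell/k$ in case A and $D_{\max}=4/\epsilon$ in case B.

**Definition 1** *The regular period is the longest interval $[0,t_1]$ on which, for all $u$,*

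- *(R0) $t\le\tau$, $D\le D_{\max}$ and $Q_u\le n^{0.3}$;*
- *(R1) $|g_u|\le1$ if $\tau|z_u|\le1/2$;*
- *(R2) $g_u\ge-2\ln\ell$, and $g_u\le\ln W$ if $u\notin H$;*
- *(R3) $w_u\le n^{2/3}$ and $I_u\le\ell$.*

**Lemma 2** *During the regular period, (3) and (4) hold, $1/n\lesssim\bar p\le3/n$, and $T\lesssim\sqrt n$. In case B, $\bar p\ge c/n$. Moreover,*
$$\int_0^tD\le\ell,\qquad\int_0^t(t-r)D(r)\,dr\le C\tau^2, \tag{5}$$
$$\sqrt k\int_0^tD\le\ell n^{1/4}. \tag{6}$$
*For $u\notin H$, we have $Q_u\lesssim1$ and $I_u=o(1)$.*

**Proof** As long as (4) holds, (G3), (G4) and Definition 1 give $n/3\le\sum w_u\le C(n+kDW)$. The last quantity is $\lesssim n$, and is $O(n)$ in case B. Since $d\theta/dT=1-\bar p\sum w_u$, the bounds on $\bar p$ and $T$ follow. They imply $n^{-2}\le p_u\le3n^{-1/3}$, so (3) and (4) persist by continuity.

In case B, (5) and (6) follow from $D\le4/\epsilon$. In case A, (G3) and (R1) give $\dot D\ge\kappa D^2/4$. Hence $\int_0^tD\le4\ell/\kappa$ and $D(r)\le4/(\kappa(t-r))$. As $1/\kappa\le\tau$, both (5) and (6) follow. The last assertion follows from $w_u\le2WD$, (5) and $W\tau^2=o(1)$. □

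Next we remove a set $U$ of one or two vertices. In this construction vectors are indexed by $V\setminus U$. Let $Y$ be the principal submatrix of $X$ on $V\setminus U$. For $v\in U$, let $X_v$ be column $v$ restricted to $V\setminus U$. These columns are independent of each other and of $Y$. Put
$$S=(K\setminus U)\cup\{u:\tau|(Y\mathbf 1)_u|>1/3\}.$$
Call $Y$ *good* if $\|Y\|\le3$, $|S|\le n/\ell^{10}$ and $\|Y_{SS}\|\le\ell^{-3}$. On the event of Lemma 1, every $Y$ is good.

**Lemma 3** *Let $Y$ be good, let $t\le2\tau$, and let $D\ge1$ satisfy (5). Let $\Gamma$ be a time-dependent diagonal matrix with entries in $[0,CWD]$ on $S$ and in $[0,C]$ elsewhere. If $\dot\Delta=\Gamma Y\Delta+b$ on $[r,t]$, then*
$$|\Delta(t)|\le C\ell^2\Big(|\Delta(r)|+\int_r^t|b|\Big).$$
*If $b=0$ and $\Delta_S(r)=0$, then $|\Delta_{S^c}(t)-\Delta_{S^c}(r)|=o(|\Delta(r)|)$.*

**Proof** Let $A=\max_{[r,t]}|\Delta_{S^c}|$ and $\beta=|\Delta_S(r)|+\int|b|$. We have
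$$|\dot\Delta_S|\le CWD\,(A+\ell^{-3}|\Delta_S|)+|b|.$$
Since $\ell^{-3}W\int D\le1$, Gronwall's inequality gives $|\Delta_S(t')|\le C(\beta+AW\int_0^{t'}D)$ for $t'\le t$. By (5), $\int|\Delta_S|\le C\beta+o(A)$. Since $|\dot\Delta_{S^c}|\le C(A+|\Delta_S|)+|b|$, the vector $\Delta_{S^c}$ moves by at most $C\beta+o(A)$. Both claims follow. □

Let $W_u=3W$ on $S$ and $W_u=10$ elsewhere. Choose a nondecreasing $C^2$ function $\phi_u\ge\ell^{-4}$ such that:

- $\phi_u=\exp$ on $[-3\ln\ell,\ln W_u]$, and $\phi_u\le\exp$ to the right of this interval;
- $\phi_u$, $\phi_u'$ and $|\phi_u''|$ are at most $CW_u$.

Applying $\phi$ coordinatewise, define the *reference trajectory* on $[0,2\tau]$ by
$$\dot q^0=\phi(Yq^0),\qquad q^0(0)=0 .$$
It depends only on $Y$. The next lemma gives the scalar equation for a removed vertex.

**Lemma 4** *For each $U$, $v\in U$ and good $Y$, there is a kernel $R(t,r)=1+o(1)$ on $0\le r\le t\le2\tau$, determined by $Y$, with Lipschitz constant $\lesssim1$. W.h.p., for all $U$ and $v\in U$, throughout the regular period,*
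$$g_v(t)=X_v\cdot q^0(t)+\int_0^tR(t,r)Q_v(r)\,dr+O(n^{-1/13}), \tag{7}$$
$$|Q-q^0|\lesssim n^{1/4}+\sum_{u\in H\setminus U}Q_u. \tag{8}$$
*Moreover, $|\dot q^0-\mathbf 1|\le C\tau\sqrt n$ and $X_v\cdot\dot q^0=z_v+o(1/\tau)$ on $[0,2\tau]$.*

**Proof** Condition on a good $Y$. Each concentration bound below fails with probability $n^{-\omega(1)}$, so we may take a union bound over $U$. The quantities bounded have polynomial Lipschitz constants in time, so a fine polynomial grid makes the bounds uniform in time.

*Step 1: the reference trajectory and its linear response.* The bounds on $\phi$ and $|S|$ give $|\dot q^0|\le C\sqrt n$, hence $|Yq^0|\le C\tau\sqrt n$. Therefore
$$|\dot q^0-\mathbf 1|\le C|Yq^0|+CW\sqrt{|S|}\le C\tau\sqrt n.$$
Hoeffding's inequality with $\lambda=\ell^{2/3}$ gives $X_v\cdot\dot q^0=z_v+O(\tau\ell^{2/3})=z_v+o(1/\tau)$.

Let $\Gamma^0=\operatorname{diag}\phi'(Yq^0)$. Define the matrix $L(t,r)$ by $\partial_tL=\Gamma^0(t)YL$ and $L(r,r)=\Gamma^0(r)$. Put
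$$R(t,r)=E[X_v^\top L(t,r)X_v\mid Y].$$
Lemma 3 with $D=1$ gives $\|L\|\le C\ell^3$. For $u\notin S$ it also gives $L_{uu}=(1+o(1))\Gamma^0_{uu}(r)$, and here $\Gamma^0_{uu}=1+O(|(Yq^0)_u|)$. Averaging over $u$ gives $R=1+o(1)$. Both partial derivatives of $L$ have Frobenius norm $\lesssim\sqrt n$, so $R$ has Lipschitz constant $\lesssim1$. The two concentration inequalities give, for $u,v\in U$,
$$\|YLX_u\|_\infty\lesssim n^{-1/2},\qquad |X_v^\top LX_u-\mathbf 1_{u=v}R|\lesssim n^{-1/2}. \tag{9}$$

*Step 2: the divergent weights as inputs.* An *input* on $[0,t]$ is a pair $(D,s)$. Here $D$ is any nondecreasing function into $[1,D_{\max}]$ satisfying (5) and (6). In case A, $s=0$. In case B, $s$ is a vector function supported on at most $n^{3\epsilon}$ coordinates. Each coordinate is nondecreasing, takes values in $[0,n^{0.3}]$, and has integral at most $\ell$.

Let $q^{D,s}$ solve $\dot q_u=D_u\phi_u((Y(q+s))_u)$ with $q(0)=0$. We claim that, simultaneously for all inputs,
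$$|q^{D,s}-q^0|\lesssim n^{1/4},\qquad |X_v\cdot(q^{D,s}-q^0)|\lesssim n^{-1/12}. \tag{10}$$
Recall that $D$ is bounded in case B. The mean value theorem and Lemma 3 therefore give
$$|q^{D,s}-q^{D',s'}|\lesssim\sqrt k\int|D-D'|+\sum_u\int|s_u-s'_u|.$$
Taking $(D',s')=(1,0)$ proves the first bound.

For the second, use the right side as a distance between inputs. Consider a nondecreasing function into $[0,n]$ with integral at most $A$, and a precision $\delta$ with $1/n\le\delta\le A$. Replace values below $\delta$ by zero, round the others to powers of $1+\delta/A$, and round the jump times to multiples of $n^{-3}$. The error in $L^1$ is $O(\delta)$, and the logarithm of the number of possible results is $\lesssim A/\delta$.

Apply this to $D$ with $\delta=n^{-1/12}/\sqrt k$, and to each $s_u$ with $\delta=n^{-1/12-3\epsilon}$. The inputs fall into $\exp(\ell^{O(1)}n^{1/3})$ classes of diameter $O(n^{-1/12})$. Choose one input from each class. Hoeffding's inequality and a union bound give a deviation $\lesssim n^{1/6}n^{1/4}n^{-1/2}=n^{-1/12}$ for all of them. This proves (10).

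*Step 3: the actual trajectory.* Define $q$ by $\dot q_u=D_u\phi_u(g_u+\eta_u)$ and $q(0)=0$, and put $s=Q-q$. By (R1) and (R2), $s$ is nondecreasing and supported on $H$. So the actual pair $(D,s)$ is an input. With $\psi=\sum_{u\in U}X_uQ_u$, we have
$$\dot q_u=D_u\phi_u\big((Y(q+s)+\psi)_u\big)+b_u,\qquad |b_u|\lesssim D_u(1+w_u)/n .$$
By (6) and $D\le\ell\sqrt n$, we have $\int|b|\lesssim n^{-1/4}$.

Let $Q_U=\sum_{u\in U}Q_u$. In case A, $Q_U\lesssim1$. In case B, $D\le C$ and $\int Q_U\le2\ell$. So in both cases
$$\int D(1+Q_U)\lesssim1,\qquad\sqrt k\int D(1+Q_U)\lesssim n^{1/4}. \tag{11}$$

The difference $\Delta=q-q^{D,s}$ satisfies $\dot\Delta=\Gamma(Y\Delta+\psi)+b$, where $\Gamma_{uu}$ is $D_u$ times the value of $\phi_u'$ at an intermediate point. Lemma 3 and (11) give $|\Delta|\lesssim1$. With (10), this proves (8).

Now compare $\Delta$ with $\Delta^0(t)=\int_0^tL(t,r)\psi(r)\,dr$. We have
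$$\frac d{dt}(\Delta-\Delta^0)=\Gamma Y(\Delta-\Delta^0)+(\Gamma-\Gamma^0)(Y\Delta^0+\psi)+b.$$
By (9), $\|Y\Delta^0+\psi\|_\infty\lesssim(1+Q_U)/\sqrt n$. On $K$, the diagonal of $\Gamma-\Gamma^0$ has Euclidean norm $\lesssim\sqrt kD$. Off $K$, the bound on $\phi''$ shows that its norm is
$$\lesssim|q^{D,s}-q^0|+|s|+|\Delta|+|\psi|\lesssim n^{0.31}.$$
Lemma 3 and (11) now give $|\Delta-\Delta^0|\lesssim n^{-0.19}$.

Finally, $g_v=X_v\cdot q+O(n^{-0.19})$, because $s$ and $U$ contribute at most $(|H|+2)n^{0.3}/\sqrt n$. Write
$$q=q^0+(q^{D,s}-q^0)+\Delta^0+(\Delta-\Delta^0).$$
Then (9) and (10) give (7). □

We can now say how the regular period ends.

**Lemma 5** *W.h.p., throughout the regular period, $g_u=z_ut+o(1)$ for $u\notin H$, and*
$$\dot Q_u=n^{o(1)}(1+Q_u^2)\qquad(u\in H). \tag{12}$$
*In case A the period ends with $D=D_{\max}$. In case B it ends with $Q_v=n^{0.3}$ for some $v\in H$.*

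**Proof** Lemma 4 with $U=\{u\}$ gives, uniformly in $u$,
$$g_u=z_ut+(1+o(1))I_u+o(1). \tag{13}$$
For $u\notin H$ we have $I_u=o(1)$, which proves the first claim. With (G2), this shows that (R1) and (R2) hold strictly.

For $u\in H$, (13) and $I_u\le\ell$ give $\ddot I_u=n^{o(1)}e^{I_u}$. Multiplying by $\dot I_u=Q_u$ and integrating gives $e^{I_u}=n^{o(1)}(1+Q_u^2)$. This proves (12), and gives $I_u\le0.61\ell$ and $w_u\le n^{0.61}$. Outside $H$, $w_u\lesssim\sqrt n$. So (R3) also holds strictly, and only (R0) can end the period.

By (G3), $\sum_Kw_u=(1+o(1))kD$, so
$$1/D=1-(1+o(1))\kappa t .$$
In case A, this forces $D$ to reach $D_{\max}$ before time $\tau$, and all $Q_u\lesssim1$. In case B, it gives $D\le3/\epsilon<D_{\max}$.

It remains to exclude $t_1=\tau$ in case B. Take $v\notin K$ with $z_v=(1+o(1))\sqrt{2\ell}$. From time $(1+\epsilon/4)\sqrt n/k^*$ onward, (13) gives $\ddot I_v\ge\ell^{1+\epsilon/6}e^{I_v/2}$. Such a function diverges within a further time $O(\ell^{-1/2})=o(\tau)$, contradicting (R3). □

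This leads to the lower bound on the power of the algorithm.

**Theorem 1** *Let $(1+\epsilon)k^*\le k\le n^{1-\epsilon}$ and $n^{20}\le N\le\infty$. Run the m-GA of Section 3. W.h.p., within $n^5$ generations it reaches a distribution that gives $\mathbf 1_K$ probability $1-O(n^{-2})$, and $p$ converges to $\mathbf 1_K$.*

**Proof** Let $\sigma$ be the time on the clock $T$ since the end of the regular period. We consider $0\le\sigma\le5\ell$. Put $P=n\ell\bar p(t_1)$, so that $1\lesssim P\le3\ell$, and let $b=\sum_{v\notin K}p_v$. By Lemma 5 and (G3), at $\sigma=0$:

- all but $o(k)$ vertices of $K$ have $p_u=(1+o(1))P/k$, and all have $p_u\ge n^{-2}$;
- every $v\notin K$ has $p_v\lesssim1/n$, and $b\le CP/\ell$.

We argue for as long as $\int_0^\sigma b\le1$ and $p_v\le1/2$ outside $K$. For $u\in K$ we have $a_u\ge1-2b$, so Proposition 1 gives
$$h_u(\sigma)\ge\min\{h_u(0)+\sigma,\,3\ell-1\}-3 .$$
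By (G5), every $v\notin K$ then has $a_v\le1-2c\min\{Pe^\sigma,k\}$ for some $c>0$. Define
$$\Phi(\sigma)=\exp\int_0^\sigma\big(1-c\min\{Pe^r,k\}\big)\,dr .$$
The integrand is positive only for $r=O(\ln\ell)$, so $\Phi(\sigma)/\Phi(\sigma')\lesssim1$ whenever $\sigma'\le\sigma$. Hence (2) gives
$$p_v(\sigma)\le2p_v(0)\Phi(\sigma)+n^{-4}\lesssim1/n\qquad(v\notin K).$$

While $Pe^\sigma\le k$, we have $\Phi=e^\sigma\exp(-cP(e^\sigma-1))$, whose integral is at most $1/(cP)$. Afterwards $\Phi\le e^{-ck/2}$. Thus $\int b=O(1/\ell)$, and both standing assumptions persist.

At $\sigma=5\ell$ we obtain $\sum_K(1-p_u)+b=O(n^{-2})$. This quantity is affine within a generation, so the bound also holds at an actual generation. Proposition 2 with $J=K$ completes the proof. □

For the upper bound, we first show that there is no tie between divergent vertices. The counting step is Erdős's chain argument for the Littlewood–Offord problem [6].

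**Lemma 6** *In case B, w.h.p., only one vertex has $Q_u(t_1)\ge n^{1/20}$.*

**Proof** Suppose that two vertices do. Both lie in $H$. By (12), $1/(1+Q_u)$ decreases at rate at most $n^{o(1)}$. So both have $Q_u(t)\ge n^{1/20-\epsilon}$ at the last multiple $t$ of $n^{-1/20}$ that is at most $t_1$.

Fix a multiple $t\le\tau$ and a pair $U$ disjoint from $K$, and condition on a good $Y$. Call $x\in\{\pm n^{-1/2}\}^{V\setminus U}$ *critical* if:

- $x\cdot\mathbf 1\ge(1-\epsilon)\sqrt{2\ell}$, and $|x\cdot\dot q^0|\le\ell$ on $[0,2\tau]$;
- some function $A$, with $A(0)=0$ and $n^{1/20-\epsilon}\le A(t)\le n^{0.3}$, satisfies
$$\Big|\ln\dot A(r)-x\cdot q^0(r)-\int_0^rR(r,r')A(r')\,dr'\Big|\le n^{-1/14}\qquad(r\le t). \tag{14}$$

By Lemma 4, a tie makes both columns $X_u$, $u\in U$, critical for some $U$ and $t$.

We claim that two critical vectors $x\le\tilde x$ differ in at most $j=n^{0.45+3\epsilon}$ places. Suppose not, and let $A,\tilde A$ be their functions. Since $\phi_u\ge\ell^{-4}$,
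$$(\tilde x-x)\cdot q^0(r)\ge\mu r,\qquad\mu=n^{-1/20+3\epsilon}\ell^{-4}.$$
Continue $A$ beyond $t$ with zero error in (14). The argument for (12) applies to it. So $A$ reaches $2n^{0.3}$ at a time $t+\rho$ with $\rho\le n^{-1/20+2\epsilon}$, and $\int A\le\ell$ until then.

Put $A^+(r)=A(r+\rho)-A(\rho)$. On $[0,2/\ell]$ we have $c\le\dot A\le C$, so $A(\rho)\le C\rho$. By the Lipschitz bounds on $R$ and $x\cdot q^0$, the function $A^+$ satisfies (14) with error at most $\delta=n^{-1/20+2.5\epsilon}$. Thus $d=\tilde A-A^+$ satisfies
$$\dot d\ \ge\ \dot A^+\ln(\dot{\tilde A}/\dot A^+)\ \ge\ \dot A^+\Big(\mu r-2\delta+\int_0^rR(r,r')d(r')\,dr'\Big).$$
On $[0,1/\ell]$ this gives $d\ge-C\delta$, and then $d(1/\ell)\ge c\mu/\ell^2-C\delta>0$. Afterwards, while $d$ stays nonnegative, the bracket is at least $\mu/\ell-C\delta>0$. Therefore $\tilde A(t)>A^+(t)>n^{0.3}$, a contradiction. The claim follows.

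A maximal chain in the cube thus contains at most $j+1$ critical vectors. Averaging over chains, the fractions of critical vectors in the levels of the cube sum to at most $j+1$. By Stirling's formula, each level with $x\cdot\mathbf 1\ge(1-\epsilon)\sqrt{2\ell}$ has probability at most $Cn^{-3/2+2\epsilon}$. So a column is critical with probability at most $Cn^{-1.05+5\epsilon}$.

The two columns are independent given $Y$. Summing over at most $n^2$ pairs and $n^{1/20}$ times gives $O(n^{-0.05+10\epsilon})=o(1)$. □

The next lemma follows the single divergent vertex until it is nearly fixed.

**Lemma 7** *In case B, w.h.p., there are a vertex $v\notin K$ and a generation in which $1-p_v+\sum_{u\not\sim v}p_u=o(1)$.*

**Proof** Let $v$ be the vertex with $Q_v(t_1)=n^{0.3}$. It lies outside $K$ by (G4). By Lemma 6 and (12), the other vertices of $H$ have $Q_u\le n^{1/20}$ and $w_u\le n^{0.11}$ at time $t_1$.

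Again let $\sigma$ be the time since $t_1$ on the clock $T$. Let $V_+$ and $V_-$ be the neighbors and non-neighbors of $v$, and let $b_\pm$ be their total frequencies. Put $\alpha=Q_v/\sqrt n$, so that $\alpha(0)=n^{-0.2}$ and $d\alpha/d\sigma=p_v$. For $u\in V_\pm$ define
$$\tilde g_u=g_u\mp\alpha,\qquad\lambda_\pm=ne^{\theta\pm\alpha},\qquad \omega_u=np_u/\lambda_\pm .$$
Thus $\tilde g$ is $g$ without the contribution of $v$. By (3),
$$\omega_u=D_ue^{\tilde g_u}(1-p_u)(1+O(1/n)).$$

We consider $\sigma\le n^{0.21}$, stopping when $\alpha=\ln\ell$. We first show that
$$\|\tilde g-\tilde g(0)\|_\infty\le1,\quad|\tilde g-\tilde g(0)|\le n^{1/4},\quad D\le2D_{\max},\quad c\le\lambda_+\le C. \tag{15}$$
These bounds hold initially. Assume that they have held so far. Then every frequency other than $p_v$ is in the range needed for (3).

For $u\ne v$, take $U=\{u,v\}$ and $w^0=\dot q^0(t_1)=\phi(Yq^0(t_1))$. By (8) and (15), $|\tilde g-Yq^0(t_1)|\lesssim n^{1/4}$ on $V\setminus U$. Outside $K\cup H\cup U$, the entries of $\tilde g$ lie where $\phi=\exp$. So $\omega-w^0$ has Euclidean norm $\lesssim n^{1/4}$ there. The remaining coordinates of $\omega$ and $w^0$ have sum $\lesssim\sqrt n$.

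Given $Y$, Hoeffding's inequality gives $|X_v\cdot w^0|\lesssim1$. Given also $X_v$, it gives $|X_u\cdot(\mathbf 1_{V_\pm}w^0)|\lesssim1$. As in Lemma 4, these bounds hold w.h.p. for all pairs and all times. Therefore
$$\Big|\sum_{u'\in V_\pm}X_{uu'}\omega_{u'}\Big|\lesssim n^{1/4},\qquad\Big|\sum_{V_+}\omega-\sum_{V_-}\omega\Big|\lesssim n^{3/4},\qquad\sum\omega=(1+o(1))n. \tag{16}$$

It follows that $|d\tilde g_u/d\sigma|\lesssim n^{-1/4}$ for each $u$. Also $|d\tilde g/d\sigma|\le C|\omega|/\sqrt n\lesssim1$ and $d\ln D/d\sigma\lesssim n^{-1/2}$. Finally,
$$\frac{d\ln\lambda_+}{d\sigma}=1-b_+-b_-,\qquad \lambda_+/3\le b_++b_-\le2\lambda_+ .$$
So all four bounds in (15) persist.

By (16), $b_-/b_+=e^{-2\alpha}(1+O(n^{-0.24}))$. Since $\alpha\ge n^{-0.2}$, the quantity $y=e^{h_v}/\lambda_+$ satisfies
$$\frac{d\ln y}{d\sigma}=b_+-b_-+O(n^{-2})\ge c\min\{\alpha,1\}.$$
Also $c\min\{y,1\}\le p_v\le Cy$. While $\alpha\le1$, we therefore have $dy/d\alpha\ge c\alpha$, and
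$$y\ge n^{-3}+c\,(\alpha^2-n^{-0.4}).$$
Integrating $d\sigma=d\alpha/p_v$ shows that $\alpha$ reaches $1$ by time $C\ell n^{0.2}$. From then on $y\ge c$, so $\alpha$ reaches $\ln\ell$ within a further time $O(\ln\ell)$. This is before $\sigma=n^{0.21}$. The phase also ends within time $O(\ln\ell)$ of $h_v$ reaching $0$. Hence $h_v\le O(\ln\ell)$, which justifies the use of Proposition 1 for $v$.

At the end of this phase, $p_v\ge c$ and $b_-\le C\ell^{-2}$. Run for a further time $\ln\ell$. Since $a_u\le1$ always, (2) gives $b_-=O(1/\ell)$ throughout. Hence $a_v=1-2b_-=1-o(1)$, and finally $1-p_v=o(1)$. □

We can now state the matching upper bound.

**Theorem 2** *Let $\ln^2n\le k\le(1-\epsilon)k^*$ and $n^{20}\le N\le\infty$. Run the m-GA of Section 3. W.h.p., the frequency of some vertex outside $K$ converges to $1$, and the frequencies of at least $0.4k$ vertices of $K$ converge to $0$. For finite $N$, these vertices eventually disappear from all samples.*

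**Proof** Apply Proposition 2 with $J=\{v\}$, at the first generation in which some $v\notin K$ satisfies the bound of Lemma 7. W.h.p. $p_v\to1$, and $p_u\to0$ for all $u\not\sim v$. By (G5), these include at least $0.4k$ vertices of $K$. For finite $N$, a nonzero frequency is at least $1/(4N)$, so they are eventually zero. □

## 5 Conclusion

With weak selection on the penalty function, initial frequencies $1/n$ and a large sample, the m-GA has its planted clique threshold at $\sqrt{2n\ln n}/\ln\ln n$. Below the threshold it is defeated by a single vertex that reinforces itself faster than the clique does. This happens in the ideal dynamics too, so a larger sample cannot prevent it.

Several questions are open. First, the constants $n^4$ and $n^{20}$ were chosen to keep sampling and discretization errors negligible. Our proofs do not cover strong selection or small samples. Second, Theorem 2 rules out convergence to the clique, but does not bound how much of the clique survives. We expect that further outside vertices become fixed and that the final clique has logarithmic size. Third, it would be useful to know whether a mechanism that limits single frequencies, such as fitness sharing, lowers the threshold to $O(\sqrt n)$. The threshold for two-parent cross-over is also unknown.

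## References

[1] N. Alon, M. Krivelevich, and B. Sudakov. Finding a large hidden clique in a random graph. *Random Structures & Algorithms*, 13:457–466, 1998.

[2] B. Bollobás. *Random Graphs*, second edition, Chapter 3. Cambridge University Press, 2001.

[3] I. Bomze. Evolution towards the maximum clique. *J. Global Optimization*, 10:143–164, 1997.

[4] Z. Chen, E. Mossel, and I. Zadik. Almost-linear planted cliques elude the Metropolis process. In *Proc. ACM-SIAM Symp. on Discrete Algorithms*, 2023.

[5] Y. Deshpande and A. Montanari. Finding hidden cliques of size $\sqrt{N/e}$ in nearly linear time. *Foundations of Computational Mathematics*, 15:1069–1128, 2015.

[6] P. Erdős. On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.*, 51:898–902, 1945.

[7] Z. Füredi and J. Komlós. The eigenvalues of random symmetric matrices. *Combinatorica*, 1:233–241, 1981.

[8] R. Gheissari, A. Jagannath, and Y. Xu. Finding planted cliques using gradient descent. arXiv:2311.07540, 2023.

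[9] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

[10] M. Jerrum. Large cliques elude the Metropolis process. *Random Structures & Algorithms*, 3:347–359, 1992.

[11] L. Kučera. Expected complexity of graph partitioning problems. *Discrete Applied Mathematics*, 57:193–212, 1995.

[12] C. Ma, K. Wang, Y. Chi, and Y. Chen. Implicit regularization in nonconvex statistical estimation. *Foundations of Computational Mathematics*, 20:451–632, 2020.

[13] M. Mézard, G. Parisi, and M. Virasoro. *Spin Glass Theory and Beyond*. World Scientific, 1987.

[14] H. Mühlenbein. The equation for response to selection and its use for prediction. *Evolutionary Computation*, 5:303–346, 1997.

[15] M. Opper and S. Diederich. Phase transition and $1/f$ noise in a game dynamical model. *Physical Review Letters*, 69:1616–1619, 1992.

[16] K. Park. A lower-bound result on the power of a genetic algorithm. Technical Report BU-CS-94-009, Boston University. Summary in *Proc. 5th International Conf. on Genetic Algorithms*, 1993.

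[17] K. Park and B. Carter. On the effectiveness of genetic search in combinatorial optimization. In *Proc. ACM Symp. on Applied Computing*, 1995.

[18] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electronic Communications in Probability*, 18, no. 82, 2013.

[19] T. Storch. Finding large cliques in sparse semi-random graphs by simple randomized search heuristics. *Theoretical Computer Science*, 386:114–131, 2007.
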